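\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{From uniform to preferential attachment: the influence of the seed\\ can approximate any continuous profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grow a tree from a seed by joining each new vertex to an old one chosen with probability proportional to its degree to the power $\alpha\in[0,1]$. Bubeck, Eldan, Mossel and R\'acz asked whether the limiting total variation distance between the trees grown from two seeds is monotone or convex in $\alpha$. We prove that it is continuous in $\alpha$, and that it can be made uniformly close to any continuous function from $[0,1]$ to $[0,1]$ by a suitable choice of seeds. In particular, two seeds can be almost perfectly distinguishable under uniform attachment and almost indistinguishable under preferential attachment, or the other way around.
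\end{abstract}

\section{Introduction}\label{sec:intro}

Uniform and preferential attachment are the two ends of a one-parameter family of growing trees. At both ends, a large tree retains some information about the seed from which it grew. The subject of this paper is how the amount of that information changes along the family. One might expect it to be greater under preferential attachment, which favors the old vertices, or at least that seeds which are easy to tell apart in one model remain so in a nearby one.

\medskip

Fix $\alpha\in[0,1]$ and a \emph{seed} $S$, that is, a tree with $|S|\ge2$ vertices. Let $\PA_\alpha(|S|,S)=S$, and obtain $\PA_\alpha(n+1,S)$ by attaching a leaf to a vertex $v$ of $\PA_\alpha(n,S)$ drawn with probability proportional to $\deg(v)^\alpha$. Trees are observed up to isomorphism. For two seeds put
\[
\delta_{\alpha,n}(S,T)=\TV\big(\PA_\alpha(n,S),\PA_\alpha(n,T)\big),
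\qquad
\delta_\alpha(S,T)=\lim_{n\to\infty}\delta_{\alpha,n}(S,T).
\]
The sequence is nonincreasing by the Markov property, so the limit exists. For non-isomorphic seeds with at least three vertices, Bubeck, Eldan, Mossel and R\'acz~\cite{BEMR} proved that $\delta_0(S,T)>0$, and Curien, Duquesne, Kortchemski and Manolescu~\cite{CDKM} proved that $\delta_1(S,T)>0$. The fourth open problem of~\cite{BEMR} asks about the function $\alpha\mapsto\delta_\alpha(S,T)$, and specifically whether it is monotone or convex. Our main result is that this function can have essentially any shape.

\begin{theorem}\label{thm:main}
For every continuous $g:[0,1]\to[0,1]$ and every $\eps>0$ there are non-isomorphic trees $S$ and $T$, with the same degree sequence, such that
\[
\sup_{\alpha\in[0,1]}\big|\delta_\alpha(S,T)-g(\alpha)\big|\le\eps .
\]
\end{theorem}

Thus monotonicity and convexity both fail. Moreover, for any $\alpha\ne\beta$ in $[0,1]$, however close, the points $(\delta_\alpha(S,T),\delta_\beta(S,T))$ are dense in the unit square. So the positivity theorems of~\cite{BEMR,CDKM} cannot be strengthened to a comparison of $\delta_0$ and $\delta_1$ that holds uniformly over seeds. Our second result shows that the continuity of $g$ cannot be dropped.

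\begin{theorem}\label{thm:cont}
For any seeds $S$ and $T$ there is $C=C(S,T)$ such that
\[
0\le\delta_{\alpha,n}(S,T)-\delta_\alpha(S,T)\le Cn^{-1/50}
\]
for all $\alpha\in[0,1]$ and $n\ge\max\{|S|,|T|\}$. In particular, $\alpha\mapsto\delta_\alpha(S,T)$ is continuous on $[0,1]$.
\end{theorem}

Together, the theorems identify the uniform closure of the functions $\alpha\mapsto\delta_\alpha(S,T)$: it is the set of all continuous functions from $[0,1]$ to $[0,1]$.

\subsection{Our approach and comparison with earlier work on the seed}\label{sec:approach}

Bubeck, Mossel and R\'acz~\cite{BMR} introduced $\delta_1$ and showed that it is positive for seeds with different degree profiles, using the tail of the maximum degree. The positivity theorems of~\cite{CDKM,BEMR}, and their extension to affine attachment by Marchand and Manolescu~\cite{MM}, rest on the first two moments of weighted counts of embedded trees. These arguments bound the distance from below in one model at a time. For Theorem~\ref{thm:main} we need nearly matching upper and lower bounds in all the models at once.

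\medskip

We build the seeds out of \emph{switches}: pairs whose distance is near $1$ on one prescribed set of exponents and near $0$ on another. The dependence on $\alpha$ comes from rare events. In continuous time, a small tree stays frozen for a time $s$ with probability $e^{-Rs}$, where $R=\sum_v\deg(v)^\alpha$. If one tree has at least twice the rate $R$ of another, such slow starts make a $\chi^2$-divergence between them infinite, and whether this happens depends on $\alpha$. Hiding copies of one tree among many copies of the other then turns a gap in $\chi^2$-divergence into a gap in total variation. Finally, the symmetries of an unlabeled tree let us combine switches by AND and OR operations.

\medskip

Theorem~\ref{thm:cont} is needed in this construction, and it has a separate proof. We run the growth backwards and show that the law of the last vertex added hardly depends on where the seed lies. The key is that, for $\alpha\le1$, the ages of the vertices of a given tree satisfy the FKG lattice condition.

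\subsection{Further related work}\label{sec:related}

We use the continuous-time description of nonlinear attachment, as in Rudas, T\'oth and Valk\'o~\cite{RTV}. Jog and Loh~\cite{JL} apply it to root finding for sublinear attachment. The problem of locating the seed in a uniform attachment tree is studied in~\cite{LP,DR}. M\"onch~\cite{Monch} considers monotonicity in the attachment rule for two other quantities, the depth and the height.

\medskip

Several of our tools have counterparts elsewhere. That a branching process is unusually small mainly through a slow start is a familiar principle; see M\"orters and Ortgiese~\cite{MO}. The operations of Section~\ref{sec:ops} follow the AND and OR constructions for tree isomorphism~\cite{JKMT}. Their effect on total variation, and their use to reduce errors, are versions of the XOR and polarization lemmas of Sahai and Vadhan~\cite{SV}.

\section{Arrangements and their distances: a first example}\label{sec:examples}

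It is convenient to work first with collections of small trees that grow independently, and to assemble them into seeds only at the end. This section sets up these collections and gives two of them that are far apart for $\alpha=1$ and close for $\alpha=0$.

\subsection{Preliminary facts}\label{sec:prelim}

A \emph{planted tree} is a finite rooted tree whose root carries $d\ge1$ \emph{stubs}, which are half-edges that count towards its degree. Let $P_{d,m}$ be the path with $m$ edges, rooted at one end, with $d$ stubs. For a seed or a planted tree $A$ let
\[
R(A)=R_\alpha(A)=\sum_{v\in A}\deg(v)^\alpha ,
\]
so that $|A|\le R(A)\le R_1(A)$. Attaching a leaf to a vertex of degree $d\ge1$ increases $R$ by
\begin{equation}\label{eq:incr}
1+(d+1)^\alpha-d^\alpha ,\qquad\text{which lies in $[1,2]$ and is nonincreasing in $d$.}
\end{equation}

Let $A(t)$ be the process, started from $A$, in which every vertex $v$ acquires a new leaf at rate $\deg(v)^\alpha$. Its size is dominated by a linear birth process and so has finite moments. For a seed $S$, the jump chain of $S(t)$ is $\PA_\alpha(\cdot,S)$. If we cut some edges of $A$, leaving a stub at each end, the resulting parts grow independently. A trajectory on $[0,t]$, described by the birth times and parents of the new vertices, has density
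\begin{equation}\label{eq:density}
\frac{\Pi(A(t))}{\Pi(A)}\exp\Big(-\int_0^tR(A(s))\,ds\Big),
\qquad\text{where }\ \Pi(A)=\prod_{v\in A}\big((\deg(v)-1)!\big)^\alpha .
\end{equation}
Write $M_A(t)=\E|A(t)|$, and $M_d$ for $M_{P_{d,0}}$. The two facts in this subsection are proved in Appendix~\ref{app:facts}.

\begin{fact}\label{fact:size}
The size $|P_{d,0}(t)|$ is stochastically nondecreasing in $d$. For every planted tree $A$ and all $s,t\ge0$,
\[
M_A(t+s)\ge e^sM_A(t),\qquad
|A|\,M_1(t)\le M_A(t)\le R_1(A)M_1(t),\qquad
\Var|A(t)|\le\frac{4M_A(t)^2}{|A|}.
\]
\end{fact}

We define \emph{arrangements} recursively. An arrangement is one of the following:
\begin{itemize}
\item a planted tree, up to isomorphism;
\item an ordered \emph{list} $[A_1,\dots,A_r]$ of arrangements;
\item a \emph{bag} $\{A_1,\dots,A_r\}$, that is, a multiset of arrangements of the same shape.
\end{itemize}
Here the \emph{shape} of an arrangement is what remains when each planted tree is replaced by its number of stubs. An arrangement is \emph{admissible} if each of its planted trees has at least two stubs.

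Letting the planted trees of an arrangement $A$ grow independently gives a Markov chain $A(t)$ on the arrangements of the same shape. On the space of trajectories, let $\cG_t$ be generated by the states from time $t$ on, and let $\cG_\infty=\bigcap_t\cG_t$. The \emph{tail law} $\mu_A$ is the law of the chain restricted to $\cG_\infty$. For $A$ and $B$ of the same shape define
\[
\Delta_\alpha(A,B)=\lim_{t\to\infty}\TV(A(t),B(t)),
\qquad
\chi_\alpha(A\|B)=\int\Big(\frac{d\mu_A}{d\mu_B}\Big)^2d\mu_B ,
\]
with $\chi_\alpha(A\|B)=\infty$ unless $\mu_A\ll\mu_B$. The limit is again a nonincreasing one.

\begin{fact}\label{fact:tail}
Let $A$ and $B$ have the same shape, and let $\bar\mu$ be the average of the laws of their trajectories.
\begin{enumerate}
\item[(a)] The densities of the two laws with respect to $\bar\mu$ on $\cG_t$ depend only on the state at time $t$, and they converge in $L^1(\bar\mu)$ to the densities on $\cG_\infty$. In particular, $\Delta_\alpha(A,B)=\TV(\mu_A,\mu_B)$.
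\item[(b)] In computing $\Delta_\alpha$ and $\chi_\alpha$, the tail law of a list may be replaced by the product of the tail laws of its entries, and that of a bag by this product with its coordinates in uniformly random order.
\end{enumerate}
\end{fact}

A \emph{pair} $X=(X_0,X_1)$ always means two admissible arrangements of the same shape, and we write $\Delta_\alpha(X)=\Delta_\alpha(X_0,X_1)$. For $I,J\subseteq[0,1]$, we call $X$ an \emph{$(I,J)$-switch with error $\eps$} if $\Delta_\alpha(X)\ge1-\eps$ for $\alpha\in I$ and $\Delta_\alpha(X)\le\eps$ for $\alpha\in J$. We call $(I,J)$ \emph{separable} if such switches exist for all $\eps>0$. The order of $I$ and $J$ matters.

\subsection{An explicit computation}\label{sec:79}

\begin{lemma}\label{lem:79}
We have $\chi_0(P_{2,2}\|P_{2,0})=7$ and $\chi_1(P_{2,2}\|P_{2,0})=9$.
\end{lemma}

\begin{proof}
Let $\alpha\in\{0,1\}$ and $\lambda=2^\alpha$. Every planted tree $G$ with two stubs has $R(G)=\lambda|G|$. Let $n_v$ be the size of the subtree of $G$ rooted at $v$. We integrate~\eqref{eq:density} over the birth times $b_v$, using the variables $1-e^{-\lambda(t-b_v)}$ and the hook length formula for forests. For a planted tree $A$ with two stubs this gives
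\[
\P(A(t)=G)=\frac{\Pi(G)\,e^{-\lambda|A|t}}{\Pi(A)\,|\mathrm{Aut}(G)|}\sum_{\phi}\ \prod_{v\in G\setminus\phi(A)}\frac{1-e^{-\lambda t}}{\lambda n_v},
\]
where $\phi$ ranges over the root-preserving embeddings of $A$ in $G$. Since $\Pi(P_{2,2})=\lambda\Pi(P_{2,0})$, the likelihood ratio of $P_{2,2}(t)$ to $P_{2,0}(t)$ is
\[
L_t=\frac{\lambda}{(e^{\lambda t}-1)^2}\sum_{v\text{ a child of the root}}n_v(n_v-1).
\]
Started from $P_{2,0}$, this is a square integrable reverse martingale, so it converges in $L^2$. Hence $\chi_\alpha(P_{2,2}\|P_{2,0})$ is the limit of $\E L_t$ for the process started from $P_{2,2}$.

For $\alpha=0$, a subtree of size $j$ below the root grows at rate $j$. From initial size $j$ we get $e^{-2t}\E n_v^2\to j(j+1)$. New children of the root arrive at rate $1$, so the limit is $6+\int_0^\infty2e^{-2s}ds=7$.

For $\alpha=1$, the subtree grows at rate $2j-1$, and $e^{-4t}\E n_v^2\to j^2-\frac14$. New children of the root arrive at time $s$ with mean intensity $3e^s$, so the limit is $2\big(\frac{15}4+\frac34\int_0^\infty3e^se^{-4s}ds\big)=9$.
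\end{proof}

\subsection{Amplifying a gap between two exponents}\label{sec:amplify}

By the next lemma, the difference between $7$ and $9$ is enough to make $(\{1\},\{0\})$ separable.

\begin{lemma}\label{lem:gap}
If $A$ and $B$ are admissible arrangements of the same shape and $\chi_\alpha(A\|B)>\chi_\beta(A\|B)$, then $(\{\alpha\},\{\beta\})$ is separable.
\end{lemma}

\begin{proof}
Write $\chi_\alpha,\chi_\beta$ for the two quantities. Fix $x\in(\chi_\beta,\chi_\alpha)$ and $\eps\in(0,1)$. Let $A^j$ and $B^j$ be the lists of $j$ copies of $A$ and of $B$. Let $X_0$ be a list of $K$ bags, each containing $N$ copies of $B^j$, where $K=\lfloor\eps^2N/\chi_\beta^j\rfloor$. Obtain $X_1$ by replacing one entry of every bag by $A^j$.

For the exponent $\beta$, the likelihood ratio of one bag is, under $X_0$, an average of $N$ independent variables with mean $1$ and second moment $\chi_\beta^j$. By Cauchy--Schwarz,
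\[
4\Delta_\beta(X)^2\le(1+\chi_\beta^j/N)^K-1\le e^{\eps^2}-1\le2\eps^2 .
\]

For the exponent $\alpha$, take $j$ so large that $x^j<\chi_\alpha^j-1$. By $L^2$ duality there is a bounded function $\phi$ with mean $0$ and variance at most $1$ under $\mu_B^{\otimes j}$, and with mean $c\ge x^{j/2}$ under $\mu_A^{\otimes j}$. This is also true if $\chi_\alpha=\infty$. Sum $\phi$ over all $KN$ entries of the bags. Under $X_0$ the sum has mean $0$ and variance at most $KN$. Under $X_1$ it has mean $Kc$ and variance at most $KN+K\|\phi\|_\infty^2$. Chebyshev's inequality at the threshold $Kc/2$ gives
\[
1-\Delta_\alpha(X)\le\frac{4(2N+\|\phi\|_\infty^2)}{Kx^j}\ \xrightarrow[N\to\infty]{}\ \frac8{\eps^2}\Big(\frac{\chi_\beta}x\Big)^j .
\]
Choosing first $j$ and then $N$ large makes this at most $\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

In this section we use Theorem~\ref{thm:cont}. Its proof, in Section~\ref{sec:cont}, does not depend on anything proved here.

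\subsection{Two operations on pairs}\label{sec:ops}

Given pairs $X$ and $Y$, define new pairs by setting, for $\theta\in\{0,1\}$,
\[
(X\vee Y)_\theta=[X_\theta,Y_\theta],\qquad
(X\wedge Y)_\theta=\big\{[X_0,Y_\theta],[X_1,Y_{1-\theta}]\big\},\qquad
\widetilde X_\theta=[X_\theta,X_{1-\theta}].
\]
Fix $\alpha$ and drop it from the notation. By Fact~\ref{fact:tail},
\begin{equation}\label{eq:or}
\max\{\Delta(X),\Delta(Y)\}\le\Delta(X\vee Y)\le\Delta(X)+\Delta(Y),
\qquad
\Delta(X)\le\Delta(\widetilde X)\le2\Delta(X).
\end{equation}
Put the two entries of $(X\wedge Y)_\theta$ in random order, and group together the two $X$-coordinates and the two $Y$-coordinates. The resulting law is
\begin{equation}\label{eq:xor}
\tfrac12\,\mu_{\widetilde X_0}\otimes\mu_{\widetilde Y_\theta}+\tfrac12\,\mu_{\widetilde X_1}\otimes\mu_{\widetilde Y_{1-\theta}} .
\end{equation}
The laws for $\theta=0$ and $\theta=1$ differ by $\frac12(\mu_{\widetilde X_0}-\mu_{\widetilde X_1})\otimes(\mu_{\widetilde Y_0}-\mu_{\widetilde Y_1})$. Therefore
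\begin{equation}\label{eq:and}
\Delta(X\wedge Y)=\Delta(\widetilde X)\,\Delta(\widetilde Y).
\end{equation}
Note also that $(X\wedge Y)_0$ and $(X\wedge Y)_1$ contain the same multiset of planted trees.

\subsection{Switches and seeds}\label{sec:reduction}

The theorem follows from two propositions, which are proved in the remaining subsections.

\begin{proposition}\label{prop:seed}
For every pair $X$ and every $\eps>0$ there are seeds $S$ and $T$ such that
\[
\Delta_\alpha(X)-\eps\le\delta_\alpha(S,T)\le\Delta_\alpha(X)\qquad\text{for all }\alpha\in[0,1].
\]
If $X_0$ and $X_1$ contain the same multiset of planted trees, then $S$ and $T$ can be taken to have the same degree sequence.
\end{proposition}

By this and Theorem~\ref{thm:cont}, \emph{the function $\alpha\mapsto\Delta_\alpha(X)$ is continuous for every pair $X$}, as a uniform limit of continuous functions.

\begin{proposition}\label{prop:switch}
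\leavevmode
\begin{enumerate}
\item[(a)] If $I$ and $J$ are disjoint closed subsets of $[0,1]$, then $(I,J)$ is separable.
\item[(b)] For every $\eps>0$ there is a pair $Y$ with $0<\Delta_\alpha(Y)\le\eps$ for all $\alpha\in[0,1]$.
\end{enumerate}
\end{proposition}

The idea is to take many copies of the weak pair $Y$, and to let switches decide how many of them are visible at each $\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps<1/8$. After changing $g$ by at most $4\eps$ we may assume that $4\eps\le g\le1-4\eps$. Take $Y$ from Proposition~\ref{prop:switch}(b). Let $D_0=0$ and
\[
D_j(\alpha)=\Delta_\alpha(\widetilde Y\vee\dots\vee\widetilde Y)\qquad\text{($j$ terms)}.
\]
These functions are continuous, and $0\le D_{j+1}-D_j\le2\eps$ by~\eqref{eq:or}. Since $\Delta_\alpha(\widetilde Y)>0$, the law of large numbers gives $D_j(\alpha)\to1$. By Dini's theorem there is $r$ with $D_r\ge g+\eps$ everywhere. For $1\le j\le r$ the sets
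\[
I_j=\{\alpha:D_j(\alpha)\le g(\alpha)\},\qquad J_j=\{\alpha:D_j(\alpha)\ge g(\alpha)+\eps\}
\]
are closed and disjoint. Let $X^j$ be an $(I_j,J_j)$-switch with error $\eta=\eps/(2r)$, and put
\[
Z=(X^1\wedge Y)\vee\dots\vee(X^r\wedge Y).
\]
Fix $\alpha$. Let $a$ be the largest index with $D_a(\alpha)\le g(\alpha)$, and let $b$ be the largest with $D_b(\alpha)<g(\alpha)+\eps$. Then $0\le a\le b<r$ and $D_a(\alpha)>g(\alpha)-2\eps$.

A sample of~\eqref{eq:xor} can be produced from a sample of $\mu_{\widetilde Y_\theta}$ without knowing $\theta$: add an independent sample of $\mu_{\widetilde X_0}$, and with probability $1/2$ swap the coordinates in both. So the first $b$ terms of $Z$ together have distance at most $D_b(\alpha)$. For $j>b$ we have $\alpha\in J_j$, so the $j$th term has distance at most $2\eta$ by~\eqref{eq:or} and~\eqref{eq:and}. Hence
\[
\Delta_\alpha(Z)\le D_b(\alpha)+2r\eta\le g(\alpha)+2\eps .
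\]

For $j\le a$ we have $\alpha\in I_j$. The $X^j$-coordinates then reveal which summand of~\eqref{eq:xor} was sampled, with error probability at most $\eta$. Swapping the $Y$-coordinates accordingly gives a law within $\eta$ of $\mu_{\widetilde Y_\theta}$. Hence
\[
\Delta_\alpha(Z)\ge D_a(\alpha)-2r\eta\ge g(\alpha)-3\eps\ge\eps .
\]

Now apply Proposition~\ref{prop:seed} to $Z$ with error $\eps/2$. The seeds have the same degree sequence, and they are non-isomorphic because their distance is positive. For every $\alpha$ this distance is within $8\eps$ of the original $g(\alpha)$, and $\eps$ was arbitrary.
\end{proof}

\subsection{Slow starts}\label{sec:slow}

To apply Lemma~\ref{lem:gap} to general exponents, we look for trees whose divergence is infinite at one exponent and finite at the other.

\begin{lemma}\label{lem:infinite}
If $A$ and $B$ are planted trees with the same number of stubs and $R_\alpha(B)\ge2R_\alpha(A)$, then $\chi_\alpha(A\|B)=\infty$.
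\end{lemma}

\begin{proof}
Let $E_{s,u}$ be the event that the tree has fewer than $M_1(u)/2$ vertices at time $s+u$. Write $\P_A$ and $\P_B$ for the laws of the two trajectories.

Put $c=\log(4R_1(A))$ and let $u\ge c$. By Fact~\ref{fact:size}, $M_A(u-c)\le M_1(u)/4$. Requiring that no birth occur before time $s+c$, and then using Markov's inequality, we get
\[
\P_A(E_{s,u})\ge\tfrac12e^{-R(A)(s+c)} .
\]

By Fact~\ref{fact:size} and the Paley--Zygmund inequality, $\P(|P_{d,0}(u)|\ge M_1(u)/2)\ge1/20$ for every $d$. The vertices of $B(s)$ grow independent trees after time $s$, so $\P_B(E_{s,u})\le\E\,q^{|B(s)|}$ with $q=19/20$. By~\eqref{eq:incr}, the number of births up to time $s$ dominates that of a pure birth process with rates $R(B),R(B)+1,\dots$, which is negative binomial. Thus
\[
\P_B(E_{s,u})\le\Big(\frac{e^{-s}}{1-q(1-e^{-s})}\Big)^{R(B)}\le(20e^{-s})^{R(B)} .
\]

Let $\phi_s=\bar\mu(E_{s,u}\mid\cG_\infty)\in[0,1]$, with $u=u(s)$ sufficiently large. By Fact~\ref{fact:tail}(a), there are positive constants $c_1,c_2$, independent of $s$, such that
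\[
\int\phi_s\,d\mu_A\ge c_1e^{-R(A)s},\qquad\int\phi_s\,d\mu_B\le c_2e^{-R(B)s}.
\]
Suppose that $\mu_A$ has a density $f\in L^2(\mu_B)$. By Cauchy--Schwarz,
\[
\int\phi_sf^2d\mu_B\ge\frac{(\int\phi_s\,d\mu_A)^2}{\int\phi_s\,d\mu_B}\ge\frac{c_1^2}{c_2}.
\]
But $\phi_s\to0$ in $\mu_B$-probability, so the left side tends to $0$ by dominated convergence. This is a contradiction.
\end{proof}

For a vertex and a path there is a converse.

\begin{lemma}\label{lem:finite}
Let $A=P_{d,0}$ and $B=P_{d,m}$ with $d,m\ge1$. Then $\mu_B\ll\mu_A$, and the density $L=d\mu_B/d\mu_A$ satisfies $\int L^{-p}d\mu_A<\infty$ for every $p>0$ such that $p\,(R(B)-R(A))<R(A)$.
\end{lemma}

\begin{proof}
Every state reachable from $B$ is reachable from $A$. This gives absolute continuity on $\cG_1$, and hence on $\cG_\infty$. Put $\kappa=R(B)-R(A)$.

Consider a trajectory on $[0,t]$ from $A$, together with a \emph{line} $u=(u_1,\dots,u_m)$ in it: $u_1$ is a child of the root and $u_{i+1}$ is a child of $u_i$. Let $b_1<\dots<b_m$ be the birth times of these vertices. Declaring them present from time $0$ yields a trajectory from $B$ with the same final tree. The map from (trajectory, line) to (new trajectory, $b$) is injective. It preserves the underlying Lebesgue measure, since it only regroups coordinates.

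By~\eqref{eq:incr}, adding the missing vertices of $u$ to $A(s)$ one by one increases $R$ by no more than the corresponding steps from $A$ to $B$. So $R(A(s)\cup u)-R(A(s))\le\kappa$, and this difference vanishes for $s\ge b_m$. Also $\Pi(B)=d^\alpha\Pi(A)$. By~\eqref{eq:density}, the density of the new trajectory is at least $d^{-\alpha}e^{-\kappa b_m}$ times that of the old one. We integrate against the probability density $\prod_i(1+b_i)^{-2}$ on $[0,\infty)^m$ and obtain, for every function $\phi\ge0$,
\[
\E\Big[\phi(A(t))\sum_{u:\,b_m\le t}d^{-\alpha}e^{-\kappa b_m}\prod_{i=1}^m(1+b_i)^{-2}\Big]\le\E\,\phi(B(t)).
\]
Let $\sigma$ be the first time that a line exists, and put $\Xi=d^{-\alpha}e^{-\kappa\sigma}(1+\sigma)^{-2m}$. Keep only the first line in the sum, and let $\phi$ be the conditional probability of an event $E\in\cG_\infty$ given the state at time $t$. Letting $t\to\infty$ gives $\E[\Xi\mathbf 1_E]\le\mu_B(E)$. Thus $L\ge\E[\Xi\mid\cG_\infty]$, and by Jensen's inequality $\int L^{-p}d\mu_A\le\E\,\Xi^{-p}$.

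It remains to bound the tail of $\sigma$. The births at the root include a Poisson process of rate $d^\alpha=R(A)$. Each of these children independently completes a line by successive first children, after a sum of $m-1$ standard exponential times. The number of such lines completed by time $s$ is Poisson with mean at least $R(A)(s-m)$. Hence $\P(\sigma>s)\le e^{-R(A)(s-m)}$, and $\E\,\Xi^{-p}<\infty$ when $p\kappa<R(A)$.
\end{proof}

Taking $p=1$ and using Lemma~\ref{lem:infinite}, we find that
\begin{equation}\label{eq:criterion}
\chi_\alpha(P_{d,0}\|P_{d,m})<\infty\quad\text{if and only if}\quad R_\alpha(P_{d,m})<2d^\alpha .
\end{equation}

\subsection{Constructing the switches}\label{sec:switches}

\begin{lemma}\label{lem:points}
For all $\alpha\ne\beta$ in $[0,1]$, $(\{\alpha\},\{\beta\})$ is separable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gap} it suffices to find planted trees $A,B$, with the same number $d\ge2$ of stubs, such that $\chi_\alpha(A\|B)>\chi_\beta(A\|B)$. There are four cases.

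\smallskip
\emph{Case 1: $\alpha<\beta$.} Take $A=P_{d,0}$ and $B=P_{d,m}$, with $m=\lceil d^\alpha\rceil$ and $d\ge2$ so large that $2m<d^\beta$. For every exponent, $m\le R(B)-R(A)\le2m$. By~\eqref{eq:criterion}, $\chi_\alpha=\infty$ and $\chi_\beta<\infty$.

\smallskip
\emph{Case 2: $\beta<\alpha<1$.} Let $A$ be a root with two stubs and $N$ leaf children. Obtain $B$ by hanging a path with $m=\lfloor N2^{-(\alpha+\beta)/2}\rfloor$ edges from one leaf. Since $\beta<\alpha<1$, for large $N$ we have
\[
R_\alpha(B)-R_\alpha(A)=m2^\alpha\ge N+(N+2)^\alpha=R_\alpha(A).
\]
So $\chi_\alpha(A\|B)=\infty$ by Lemma~\ref{lem:infinite}.

For the exponent $\beta$, reveal which children of the root were present at time $0$. This can only increase $\chi_\beta$. We then observe the growth of $P_{N+2,0}$, which is the same for $A$ and $B$, and of a bag of $N$ planted trees. For $A$ all its entries are $P_{1,0}$, and for $B$ one of them is $P_{1,m}$. Let $L_1,\dots,L_N$ be independent copies of the density in Lemma~\ref{lem:finite} for $d=1$, sampled under $\mu_{P_{1,0}}$. By Fact~\ref{fact:tail}(b) and the inequality of arithmetic and geometric means,
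\[
\chi_\beta(A\|B)\le\E\Big(\frac1N\sum_{i=1}^NL_i\Big)^{-1}\le\big(\E L_1^{-1/N}\big)^N .
\]
This is finite by Lemma~\ref{lem:finite}, because $R_\beta(P_{1,0})=1$ and $R_\beta(P_{1,m})-1=m2^\beta<N$.

\smallskip
\emph{Case 3: $0<\beta<\alpha=1$.} Take $A=P_{2,0}$ and $B=P_{2,1}$. We have $R_1(B)=4$, while $R_\beta(B)=3^\beta+1<2\cdot2^\beta$ by strict concavity. Apply~\eqref{eq:criterion}.

\smallskip
\emph{Case 4: $\beta=0$ and $\alpha=1$.} This is Lemma~\ref{lem:79}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
(a) We first show that one $(I,J)$-switch $X$ with error $u\le1/100$ makes $(I,J)$ separable. Let $X'=X\vee X\vee X$. On $J$ its distance is at most $3u$. At a point of $I$, there is a test for $X$ whose two error probabilities satisfy $e_0+e_1\le u$. The majority of three such tests has total error at most $3e_0^2+3e_1^2$, so $X'$ has distance at least $1-3u^2$ there. By~\eqref{eq:or} and~\eqref{eq:and}, $X'\wedge X'$ is an $(I,J)$-switch with error $36u^2\le u/2$, and we can iterate.

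Together with Lemma~\ref{lem:points} and the continuity of $\Delta_\alpha(X)$, this shows that any $\alpha\ne\beta$ have neighborhoods $I'$ and $J'$ with $(I',J')$ separable. Moreover, \eqref{eq:or} and~\eqref{eq:and} give two rules:
\begin{itemize}
\item if $(I_1,J)$ and $(I_2,J)$ are separable, then so is $(I_1\cup I_2,J)$, using $\vee$;
\item if $(I,J_1)$ and $(I,J_2)$ are separable, then so is $(I,J_1\cup J_2)$, using $\wedge$.
\end{itemize}
Let $I$ and $J$ be disjoint, closed and nonempty. For $\alpha\in I$, compactness of $J$ and the second rule give a neighborhood $I_\alpha$ of $\alpha$ with $(I_\alpha,J)$ separable. Compactness of $I$ and the first rule then show that $(I,J)$ is separable. If $J$ is empty, only the last step is needed. If $I$ is empty, take $X_0=X_1$.

\smallskip
(b) Let $A=P_{2,0}$, $B=P_{2,2}$ and $L=d\mu_B/d\mu_A$. Since $R(B)-R(A)\ge2\ge R(A)$, Lemma~\ref{lem:infinite} shows that $L$ is not constant, for any $\alpha$. Let $Y_0$ be a bag of $N$ copies of $A$, and let $Y_1$ have one copy replaced by $B$. With $L_i$ independent copies of $L$ under $\mu_A$,
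\[
\Delta_\alpha(Y)=\frac12\,\E\Big|\frac1N\sum_{i=1}^NL_i-1\Big|>0 .
\]
This is continuous in $\alpha$ and decreases to $0$ as $N\to\infty$. The convergence is uniform by Dini's theorem.
\end{proof}

\subsection{From arrangements to seeds}\label{sec:frame}

An observer of $\PA_\alpha(n,S)$ sees neither a root nor the elapsed time. We supply both by placing the arrangement in a frame with long paths attached. The paths also mark the roots of the planted trees, and this is why each of them needs a second stub.

\begin{proof}[Proof of Proposition~\ref{prop:seed}]
\emph{The frame.} To every admissible shape we associate a rooted tree, as follows.
\begin{itemize}
\item For a planted tree with $d\ge2$ stubs, take a root, called a \emph{slot}, with $d-1$ children, each of which has two leaf children.
\item For a bag with $r$ entries, take a root whose $r$ children are the roots of copies of the tree for the common shape of the entries.
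\item For a list with $r$ entries, take a root with $r$ children. The children of the $i$th of these are $i$ leaves and the root of the tree for the $i$th entry.
\end{itemize}
Let $F'$ be the tree for the shape of $X$. Add a new root $o$ whose children are the root of $F'$ and three times as many leaves as $F'$ has. Then prolong the leaves by paths until they all have the same depth $H$. Call the result $F$, and let $\ell$ be its number of leaves.

A slot for $d$ stubs has degree $d$ in $F$, and each branch at $o$ contains at most $\ell/4$ leaves. The children of a list vertex have distinct degrees. Also, the tree for a shape always contains a vertex with two children, so it cannot be confused with a prolonged leaf. Reading $F$ from the root down, we therefore identify the slots and their positions in the arrangement, up to reorderings of the bags. Conversely, every such reordering is induced by an automorphism of $F$.

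To form $S$, identify the roots of the planted trees of $X_0$ with their slots, and hang a path with $N$ edges from every leaf of $F$. Form $T$ from $X_1$ in the same way. The claim about degree sequences is immediate. Cutting the edges of $F$ splits $S(t)$ into independently growing planted trees. We call the $\ell$ trees at the leaves of $F$ \emph{outer}, and the others \emph{inner}. The outer trees start from $P_{1,N}$, and the trees at the slots form $X_0(t)$.

\smallskip
\emph{Upper bound.} One randomized procedure produces $S(t)$ from $X_0(t)$ and $T(t)$ from $X_1(t)$: place the arrangement in $F$, and grow independent trees at the other vertices of $F$. From $S(t)$ we can continue the jump chain to size $n$, unless $|S(t)|>n$, and likewise for $T$. Letting $n\to\infty$ gives $\delta_\alpha(S,T)\le\TV(X_0(t),X_1(t))$. Now let $t\to\infty$.

\smallskip
\emph{Lower bound.} Fix $0<\eta\le1/(4\ell)$ and write $M=M_{P_{1,N}}$. For large $n$ define $t_-<t_+$ by $\ell M(t_\pm)=ne^{\pm\eta}$. These times are the same for $S$ and $T$, and $t_+-t_-\le2\eta$ by Fact~\ref{fact:size}. Let $E$ be the event that
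\begin{itemize}
\item at times $t_-$ and $t_+$, the size of each outer tree is within a factor $e^{\eta/2}$ of its mean, and
\item at time $t_+$, the inner trees have at most $\eta n/4$ vertices in total.
\end{itemize}
By Fact~\ref{fact:size}, the size of an outer tree has variance at most $4M(t)^2/N$, and the inner trees have expected total size at most $CM(t)/N$. Here and below, $C$ depends only on $X$ and $\eta$. Hence $\P(E)\ge1-C/N$.

Let $\tau$ be the time at which the whole tree reaches size $n$, and $\sigma$ the time at which the outer trees reach total size $n$. On $E$ we have $t_-<\tau\le\sigma\le t_+$. At time $\tau$, every outer tree then has size within a factor $e^{3\eta/2}$ of $n/\ell$. So $o$ is the unique vertex all of whose branches have fewer than $n/2$ vertices. The leaves of $F$ are exactly the vertices at distance $H$ from $o$ whose subtrees have at least $n/(2\ell)$ vertices. Thus, on $E$, the unlabeled tree $S(\tau)$ determines the position of $F$.

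Consider the following procedure, applied to a tree with $n$ vertices. Locate $F$ by this rule, continue the jump chain until the outer trees have total size $n$, and output the arrangement at the slots. (If the rule fails, output anything.) On the input $\PA_\alpha(n,S)$, the output can be coupled to equal $X_0(\sigma)$ on $E$.

The time $\sigma$ depends only on the outer trees, so it is independent of the process $X_0(\cdot)$. Let $K$ bound the sum of the degrees in each of $X_0$ and $X_1$. With probability at least $1-Ks$ there is no birth during $[0,s]$, so $\TV(X_0(t_-+s),X_0(t_-))\le Ks$. The law of the output is therefore within $2K\eta+2C/N$ of that of $X_0(t_-)$. The same holds for $T$ and $X_1$. For all large $n$ we conclude that
\[
\delta_{\alpha,n}(S,T)\ge\TV(X_0(t_-),X_1(t_-))-4K\eta-\frac{4C}N\ge\Delta_\alpha(X)-4K\eta-\frac{4C}N .
\]
Choose first $\eta$ small and then $N$ large. Neither choice depends on $\alpha$.
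\end{proof}

\section{Proof of Theorem~\ref{thm:cont}}\label{sec:cont}

\subsection{The last vertex}\label{sec:last}

Let $G_2\subset G_3\subset\cdots$ be the discrete process started from one edge. We name the vertices by independent uniform numbers in $[0,1]$, so that the names say nothing about the order of arrival. Then $(G_n)$ is a Markov chain. The numerators of the attachment probabilities multiply to $\Pi(G_n)$ whatever the order of arrival. So, given $G_n=G$, a chain of subtrees $G_2\subset\dots\subset G_n$ has probability proportional to $\prod_jR(G_j)^{-1}$. Here and throughout this section, $R$ of a subtree is computed from the degrees within that subtree.

Fix $2\le k<n$. For a subtree $U$ with $k$ vertices of a tree $G$, let $Z(U,G)$ be the sum of $\prod_{j=k}^{|G|}R(G_j)^{-1}$ over all chains from $G_k=U$ to $G$. Given $G_n=G$ and $G_k=U$, the last vertex added is the leaf $z\notin U$ with probability
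\[
q_U(z)=\frac{Z(U,G-z)}{R(G)\,Z(U,G)} .
\]
Set $q_U(z)=0$ for $z\in U$, and write $H^2(q,q')=\sum_z(\sqrt{q(z)}-\sqrt{q'(z)})^2$.

\begin{proposition}\label{prop:last}
Let $U$ and $U'$ be subtrees with $k$ vertices of a tree $G$ with $n$ vertices, and let $V$ be the smallest subtree containing both. Then $H^2(q_U,q_{U'})\le4|V|/n$. If every edge of $U$ and of $U'$ has at least $m\ge2$ vertices of $G$ on each side, then
\[
H^2(q_U,q_{U'})\le\frac{4|V|}n\sqrt{\frac{|V|}m}.
\]
\end{proposition}

We deduce the theorem first.

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $k=|S|$, $p_S=\P(G_k\cong S)$ and $h_n=h_n^S=\P(G_k\cong S\mid G_n)$. Then $h_n$ depends only on the isomorphism class of $G_n$, and $h_n/p_S$ is the density of $\PA_\alpha(n,S)$ with respect to the law of that class. Hence
\begin{equation}\label{eq:tvh}
\delta_{\alpha,n}(S,T)=\frac12\,\E\Big|\frac{h^S_n}{p_S}-\frac{h^T_n}{p_T}\Big| .
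\end{equation}
We have $p_S\ge(2k)^{-k}$ for all $\alpha$. By the Markov property, $(h_n)$ is a reverse martingale.

Given $G_n$, let $\pi$ be the law of $G_k$ and let $\bar q=\sum_U\pi(U)q_U$. If the last vertex is $z$, then the law of $G_k$ given $G_{n-1}$ is $\pi_z(U)=\pi(U)q_U(z)/\bar q(z)$. Since $\TV^2\le H^2$ and $H^2$ is convex,
\[
\E\big[(h_{n-1}-h_n)^2\mid G_n\big]\le\sum_z\bar q(z)H^2(\pi_z,\pi)=\sum_U\pi(U)H^2(q_U,\bar q)\le\sum_{U,U'}\pi(U)\pi(U')H^2(q_U,q_{U'}).
\]
Here each of $(U,G_n)$ and $(U',G_n)$ has the law of $(G_k,G_n)$, and $|V|\le2k+\mathrm{diam}(G_n)$. By Lemma~\ref{lem:tails} in Appendix~\ref{app:tails}, the diameter is at most $12\log_2n$ except with probability $Cn^{-2}$. By the same lemma, the edge condition of Proposition~\ref{prop:last} holds with $m=\lceil n^{1/3}\rceil$ except with probability $Cn^{-1/20}$. As always $H^2\le2$, we obtain
\[
\E(h_{n-1}-h_n)^2\le\frac{C\log n}n\Big(n^{-1/6}\sqrt{\log n}+n^{-1/20}\Big)+\frac C{n^2}\le C'n^{-1-1/25},
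\]
with constants depending only on $k$. The increments are orthogonal, so $\E|h_n-h_N|\le C''n^{-1/50}$ for all $N\ge n$. The same holds for $T$, and~\eqref{eq:tvh} gives the stated bound. Each $\delta_{\alpha,n}(S,T)$ is a finite sum of continuous functions of $\alpha$, so the uniform limit is continuous.
\end{proof}

\subsection{Ages and monotonicity}\label{sec:ages}

We use Holley's inequality~\cite{Holley} in its form for densities~\cite[Section~2]{KR}. Let $f_1,f_2$ be probability densities on $\mathbb R^r$, supported on a sublattice, with
\[
f_1(x\vee y)f_2(x\wedge y)\ge f_1(x)f_2(y)\qquad\text{for all }x,y.
\]
In this subsection $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. Then $f_1$ \emph{dominates} $f_2$, meaning that $\int\phi f_1\ge\int\phi f_2$ for every bounded nondecreasing $\phi$ on the sublattice. The hypothesis holds, in particular, if $f_2$ is log-supermodular and $f_1$ is $f_2$ times a nondecreasing function.

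\begin{proof}[Proof of Proposition~\ref{prop:last}]
We compare both $q_U$ and $q_{U'}$ with a vector $q^*$ that depends only on $V$. For a subtree $G'\supseteq V$, let $Z^*(G')$ be the sum of $\prod_{j=|V|+1}^{|G'|}(R(G_j)-R(V))^{-1}$ over all chains from $V$ to $G'$. For a leaf $z\notin V$ put
\[
q^*(z)=\frac{Z^*(G-z)}{R(G)\,Z^*(G)},
\]
and put $q^*(z)=0$ for $z\in V$. Splitting the chains according to their last vertex gives
\begin{equation}\label{eq:mass}
\sum_zq^*(z)=1-\frac{R(V)}{R(G)}\ge1-\frac{2|V|}n .
\end{equation}
We claim that, for every leaf $z$,
\begin{equation}\label{eq:claim}
q^*(z)\le q_U(z),\qquad\text{and, under the edge condition,}\qquad q^*(z)\ge\big(1-\sqrt{|V|/m}\,\big)q_U(z).
\end{equation}
By symmetry the same then holds for $U'$. The first inequality and~\eqref{eq:mass} give $\sum_z|q_U(z)-q_{U'}(z)|\le4|V|/n$. The two inequalities together give $|q_U-q_{U'}|\le\sqrt{|V|/m}\,\max\{q_U,q_{U'}\}$. Both assertions of the proposition follow, since $(\sqrt x-\sqrt y)^2\le(x-y)^2/\max\{x,y\}\le|x-y|$.

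Under the edge condition, every edge of $V$ has at least $m$ vertices on each side. Indeed, each side of an edge on the path between $U$ and $U'$ contains a whole side of an edge of $U$ or of $U'$. In particular $V$ then contains no leaf of $G$. So it suffices to prove~\eqref{eq:claim} for $z\notin V$. Fix such a leaf, let $p$ be its neighbor, and let $G'=G-z$.

\smallskip
\emph{Step 1: ages.} An \emph{age function} is a map $a:G'\to[0,\infty)$ that is constant on $U$ and nonincreasing along paths leading away from $U$. It has one coordinate $a_U$ for $U$ and one for every other vertex. Each set $\{a>r\}$ is empty or a subtree containing $U$. With $R(\emptyset)=0$, give $a$ the weight
\[
w(a)=\exp\Big(-\int_0^\infty R(\{a>r\})\,dr\Big).
\]
Sorting the ages and integrating over the gaps between them shows that $\int w=Z(U,G')$. Let $\E_U$ denote expectation under the normalized weight.

For subtrees $W,W'$ containing $U$ we have $R(W\cup W')+R(W\cap W')\le R(W)+R(W')$. To see this, add the vertices of $W'\setminus W$ one at a time to $W\cap W'$ and to $W$, and use~\eqref{eq:incr}. Consequently $w(a\vee a')w(a\wedge a')\ge w(a)w(a')$. Let $\nu_b$ be the conditional law of $a$ given $a|_V=b$, for $b$ positive. By Holley's inequality, $\nu_b$ dominates $\nu_{b'}$ whenever $b\ge b'$.

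We write $\nu_s$ when $b$ is the constant $s$. We also define $\nu_\infty$: it has $a=\infty$ on $V$, and the other ages have density
\[
\frac1{Z^*(G')}\exp\Big(-\int_0^\infty\big(R(\{a>r\})-R(V)\big)\,dr\Big).
\]
This density is log-supermodular too. Off $V$, the law $\nu_s$ is $\nu_\infty$ conditioned on all ages being at most $s$.

Putting $z$ back and integrating over its age multiplies either weight by
\[
\psi(a)=\int_0^{a_p}\exp\Big(-x-\int_0^x\gamma_a(r)\,dr\Big)dx ,
\]
where $\gamma_a(r)=(d+1)^\alpha-d^\alpha\ge0$ and $d\ge1$ is the degree of $p$ in $\{a>r\}$. We have $0\le\psi\le1$, and $\psi$ is nondecreasing by~\eqref{eq:incr}. So $\Psi(b)=\int\psi\,d\nu_b$ is nondecreasing in $b$. It tends to $\Psi(\infty)$ along constants $s\to\infty$, by dominated convergence. Since $Z(U,G)/Z(U,G')=\E_U\Psi(a|_V)$ and $Z^*(G)/Z^*(G')=\Psi(\infty)$, we get
\begin{equation}\label{eq:ratio}
\frac{\E_U\Psi(\min_Va)}{\Psi(\infty)}\le\frac{q^*(z)}{q_U(z)}=\frac{\E_U\Psi(a|_V)}{\Psi(\infty)}\le1 .
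\end{equation}
This proves the first inequality in~\eqref{eq:claim}.

\smallskip
\emph{Step 2: $\Psi(s)\ge(1-e^{-s})\Psi(\infty)$.} Let $\rho=1-e^{-s}$ and $\varphi(x)=-\log(1-\rho+\rho e^{-x})$. This is an increasing bijection from $[0,\infty]$ to $[0,s]$, with $\varphi'\le1$ and $e^{-\varphi(x)}\varphi'(x)=\rho e^{-x}$. The function $K(W)=R(W)-R(V)-|W\setminus V|$ is nondecreasing in $W\supseteq V$, by~\eqref{eq:incr}. The law $\nu_\infty$ and the image of $\nu_s$ under $a\mapsto\varphi^{-1}\circ a$ have densities proportional to
\[
\exp\Big(-\sum_{v\notin V}a_v-\int_0^\infty K(\{a>r\})\,dr\Big)
\quad\text{and}\quad
\exp\Big(-\sum_{v\notin V}a_v-\int_0^\infty K(\{a>r\})\,\varphi'(r)\,dr\Big),
\]
respectively. The second is the first times a nondecreasing function, so it dominates the first. The same change of variables gives
\[
\psi(\varphi\circ a)=\rho\int_0^{a_p}\exp\Big(-x-\int_0^x\gamma_a(r)\varphi'(r)\,dr\Big)dx\ge\rho\,\psi(a).
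\]
Therefore $\Psi(s)\ge\rho\int\psi(\varphi^{-1}\circ a)\,d\nu_s\ge\rho\,\Psi(\infty)$. By~\eqref{eq:ratio},
\begin{equation}\label{eq:ratio2}
q^*(z)/q_U(z)\ge1-\E_U\,e^{-\min_Va}.
\end{equation}

\smallskip
\emph{Step 3: the vertices of $V$ are old.} The function $R_1-R_\alpha$ is nonnegative and nondecreasing on subtrees, by~\eqref{eq:incr}. So the weight $w$ for the exponent $\alpha$ is the weight for the exponent $1$ times a nondecreasing function. By Holley's inequality, it is enough to bound $\E_Ue^{-\min_Va}$ for $\alpha=1$.

In that case $w(a)=\exp(-(2k-2)a_U-2\sum_{v\notin U}a_v)$. In the variables $x=1-e^{-2a}$, the density is proportional to $(1-x_U)^{k-2}$. For $v\notin U$, let $y_v$ be the ratio of $x_v$ to the value of $x$ at the neighbor of $v$ towards $U$. Let $n_v$ be the size of the subtree of $G'$ formed by $v$ and the vertices beyond it. The Jacobian of this change of variables is $x_U^{n-1-k}\prod_vy_v^{n_v-1}$. Hence $x_U$ and the $y_v$ are independent, with laws $\mathrm{Beta}(n-k,k-1)$ and $\mathrm{Beta}(n_v,1)$. Under the edge condition, $n-1\ge m$, and $n_v+1\ge m$ for $v\in V\setminus U$. Thus
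\[
\E_U\,e^{-2\min_Va}=\E_U\big[1-\min_Vx\big]\le\frac{k-1}{n-1}+\sum_{v\in V\setminus U}\frac1{n_v+1}\le\frac{|V|}m .
\]
With~\eqref{eq:ratio2} and Cauchy--Schwarz, this proves the second inequality in~\eqref{eq:claim}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison to~\cite{BEMR}}

The main theorem of~\cite{BEMR} concerns all pairs of seeds for one exponent, whereas Theorem~\ref{thm:main} concerns specially built pairs for all exponents in $[0,1]$. The fourth open problem of~\cite{BEMR} also asks whether $\delta_\alpha$ is positive for all non-isomorphic seeds with at least three vertices when $0<\alpha<1$. We neither use nor prove this.

Their second open problem asks for conditions under which the distance between two sequences of seeds tends to $1$. Any answer must be specific to the exponent. Indeed, let $J\subseteq[0,1]$ be closed and nonempty, and apply Theorem~\ref{thm:main} to $g(\alpha)=\min\{1,k\,\mathrm{dist}(\alpha,J)\}$ with $\eps=1/k$. This gives seeds with $\delta_\alpha(S_k,T_k)\to0$ for $\alpha\in J$ and $\delta_\alpha(S_k,T_k)\to1$ for $\alpha\in[0,1]\setminus J$.

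\subsection{Open problems}

\begin{enumerate}
\item Our proof uses compactness, and we have not bounded the size of the seeds. For seeds with $k$ vertices, how many times can $\delta_\alpha(S,T)$ cross from $1/3$ to $2/3$?
\item Does Theorem~\ref{thm:main} remain true for seeds whose maximum degree is bounded by an absolute constant?
\item What is the best exponent in Theorem~\ref{thm:cont}? We made no attempt to optimize $1/50$.
\item What happens for $\alpha\notin[0,1]$, where~\eqref{eq:incr} fails? In particular, is $\delta_\alpha(S,T)$ continuous from the right at $\alpha=1$?
\end{enumerate}

\appendix

\section{Facts about planted trees and arrangements}\label{app:facts}

\begin{proof}[Proof of Fact~\ref{fact:size}]
We have $M_A'(t)=\E R(A(t))\ge M_A(t)$, which gives the first inequality.

Let $N_d(s)$ be the number of children of the root of $P_{d,0}(s)$. This is a birth process with rates $(d+i)^\alpha$, $i\ge0$, and each child starts an independent copy of $P_{1,0}(\cdot)$. Increasing $d$ makes all the births earlier, which proves the stochastic monotonicity. Since $(d+1+i+j)^\alpha\le(d+i)^\alpha+(1+j)^\alpha$, the process $N_{d+1}$ is dominated by the sum of independent copies of $N_d$ and $N_1$. Moreover,
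\[
M_d(t)=1+\int_0^tM_1(t-s)\,d\,\E N_d(s)=1+\E N_d(t)+\int_0^tM_1'(t-s)\,\E N_d(s)\,ds .
\]
Hence $M_d\le M_{d+1}\le M_d+M_1$. The bounds on $M_A=\sum_{v\in A}M_{\deg(v)}$ follow.

For the variance, consider the martingale $\E[\,|A(t)|\mid A(s)]=\sum_{v\in A(s)}M_{\deg(v)}(t-s)$, $s\le t$. It has finite variation and jumps at rate $R(A(s))$. A birth at a vertex of degree $d$ changes it by $(M_{d+1}-M_d+M_1)(t-s)\in[0,2M_1(t-s)]$. Also $M_A(t)\ge M_A(s)M_1(t-s)$. Therefore
\[
\Var|A(t)|\le4\int_0^tM_1(t-s)^2M_A'(s)\,ds\le4M_A(t)^2\int_0^t\frac{M_A'(s)}{M_A(s)^2}\,ds\le\frac{4M_A(t)^2}{|A|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:tail}]
(a) The two chains have the same transition rates, so their densities on $\cG_t$ are those of their states at time $t$. These densities are bounded reverse martingales under $\bar\mu$. They therefore converge, almost surely and in $L^1$, to the densities on $\cG_\infty$. The same argument applies to any finite family of arrangements of one shape.

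(b) Decompose $A$ and $B$, through any number of levels of lists and bags, into entries. For each shape, use the average trajectory law of the entries of that shape as a reference measure. At a finite time, an unordered bag carries the same information as its entries in uniformly random order. In this representation, the densities $f_{A,t}$ and $f_{B,t}$ with respect to the product of the reference measures are fixed polynomials in the densities of the entries. By (a), they converge boundedly to the same polynomials $f_A$ and $f_B$ in the tail densities of the entries.

Let $\Phi$ be continuous and homogeneous of degree one on $[0,\infty)^2$. The integral of $\Phi$ applied to two densities does not depend on the reference measure. Letting $t\to\infty$ in both representations gives
\[
\int\Phi(f_A,f_B)=\int\Phi\Big(\frac{d\mu_A}{d\bar\mu},\frac{d\mu_B}{d\bar\mu}\Big)d\bar\mu .
\]
These integrals determine the law of the likelihood ratio under each of the two measures, and hence they determine $\Delta_\alpha$ and $\chi_\alpha$.
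\end{proof}

\section{Tail bounds for the diameter and for early subtrees}\label{app:tails}

\begin{lemma}\label{lem:tails}
For every $k\ge2$ there is $C$ such that, for all $n>k$ and $\alpha\in[0,1]$:
\begin{enumerate}
\item[(a)] $\P(\mathrm{diam}(G_n)>12\log_2n)\le Cn^{-2}$;
\item[(b)] with probability at least $1-Cn^{-1/20}$, every edge of $G_k$ has at least $\lceil n^{1/3}\rceil$ vertices of $G_n$ on each side.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Root $G_n$ at a vertex of $G_2$ and let $W_n=\sum_v2^{\mathrm{depth}(v)}$. The next vertex attaches to $v$ with probability at most $\deg(v)/n$. Summing over edges shows that $\sum_v\deg(v)2^{\mathrm{depth}(v)}\le2W_n$. Hence $\E W_{n+1}\le(1+4/n)\E W_n$, and so $\E W_n\le Cn^4$. By Markov's inequality, the height exceeds $6\log_2n$ with probability at most $Cn^{-2}$.

(b) In continuous time, let $\tau_j$ be the time at which the size reaches $j$. A tree with $j$ vertices grows at a rate between $j$ and $2j$. The lower bound gives $\E e^{\tau_k}\le\prod_{j=2}^{k-1}\frac j{j-1}\le k$, so $\P(\tau_k>0.05\log n)\le kn^{-1/20}$. The upper bound shows that the expected size at time $t$ is at most $2e^{2t}$, so $\P(\tau_n\le0.45\log n)\le2n^{-1/10}$. Outside these two events, $\tau_n-\tau_k\ge0.4\log n$.

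From time $\tau_k$ on, each vertex of $G_k$ grows its own subtree, whose size dominates a Yule process of rate $1$. After time $0.4\log n$, the Yule process is geometric with parameter $n^{-0.4}$. It is therefore smaller than $\lceil n^{1/3}\rceil$ with probability at most $n^{-1/15}$. A union bound over the $k$ vertices finishes the proof.
\end{proof}

\end{document}
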